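\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KM}{\widehat{P}_n}
\newcommand{\est}{\widehat{\alpha}_\phi(\theta)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Dual divergences estimators under censoring]{An elementary proof of the limit law of dual divergences estimators for censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof that dual divergences estimators are asymptotically normal under right censoring. Once the censoring times are held fixed, the result follows from a telescoping sum, one second moment inequality and the classical central limit theorem.
\end{abstract}
\maketitle

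\section{Introduction}

Lifetimes recorded in clinical or reliability studies are often right censored, and the parametric models fitted to them are seldom exact. Estimators based on divergences offer a robust alternative to the likelihood in this situation. The dual divergences estimators of \citet{Keziou} and \citet{BK} need no smoothing, and \citet{Cherfi} carried them over to censored data by means of the estimator of \citet{KM}. The main result of that paper, its Theorem 2, is their asymptotic normality.

The proof given there is a Taylor expansion resting on three substantial results about the Kaplan-Meier estimator: the strong law of \citet{SW93}, the law of the iterated logarithm of \citet{FR}, and the central limit theorem of \citet{Stute}. The simplest alternative known to us uses instead the central limit theorem of \citet{Akritas}. That theorem rests in turn on the counting process methods of \citet{Gill}, which combine stochastic calculus with in-probability linear bounds.

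In this paper we prove the theorem without using any limit theorem for censored data. We condition on the $n$ censoring times. Nobody is censored between two consecutive ones, so the error of a Kaplan-Meier integral is a sum of $n$ orthogonal terms and one boundary term. A single inequality, (\ref{key}) below, controls all these terms, and its proof is a computation with a binomial variable. The distance to an i.i.d.\ average is then estimated by expanding a square. The argument needs no compensators, no martingale central limit theorem and no truncation of the time axis. It does not presuppose the consistency of the Kaplan-Meier estimator, and ties need no separate treatment.

Section \ref{S2} recalls the estimators and the related work. Section \ref{S3} states the results, the main one being Theorem \ref{T2}. Section \ref{S4} comments on an estimated escort parameter, and Section \ref{S5} concludes. The Appendix contains the proofs.

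\section{Dual divergences for censored data}\label{S2}

Let $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb{R}^d$, be a model with densities $p_\theta$. The lifetime $X$ has law $P=P_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. The censoring time $Y$ is independent of $X$ and has distribution function $G$. We observe $n$ independent copies $(Z_i,\delta_i)$ of
\[
Z=\min(X,Y),\qquad \delta=\one_{\{X\le Y\}}.
\]
Order the observations, placing the uncensored ones first in case of a tie. The Kaplan-Meier measure $\KM$ gives to $Z_{(i)}$ the mass
\begin{equation}\label{weights}
W_{in}=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(1-\frac{\delta_{(j)}}{n-j+1}\Big).
\end{equation}
Its total mass may be less than one. We write $Pf$ and $\KM f$ for integrals.

Fix a smooth, strictly convex $\phi\ge0$ with $\phi(1)=0$, and an escort parameter $\theta$. Put
\[
h(\theta,\alpha,x)=\int\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)\dd P_\theta
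-\frac{p_\theta}{p_\alpha}(x)\,\phi'\Big(\frac{p_\theta}{p_\alpha}(x)\Big)
+\phi\Big(\frac{p_\theta}{p_\alpha}(x)\Big).
\]
We keep the standing assumptions of the dual method: the likelihood ratios are well defined, $P_\theta\ll P$, the divergence $P\phi(p_\theta/p_{\theta_0})$ is finite, and the integral above converges absolutely for $\alpha$ near $\theta_0$. With $u=p_\theta/p_\alpha$ and $v=p_\theta/p_{\theta_0}$, convexity gives
\begin{equation}\label{dual}
Ph(\theta,\alpha)=P\big[\phi(u)+\phi'(u)(v-u)\big]\le P\phi(v)=Ph(\theta,\theta_0).
\end{equation}
One therefore estimates $\theta_0$ by maximizing $\alpha\mapsto\KM h(\theta,\alpha)$. As in \citet{Cherfi}, the limit theory concerns the local maximizer $\est$ near $\theta_0$, which solves
\begin{equation}\label{ee}
\KM\frac{\partial}{\partial\alpha}h(\theta,\alpha)=0 .
\end{equation}

General equations of this type were studied by \citet{Wang}, and the difficulty lies in the behaviour of the integrals $\KM f$. Our treatment of them borrows several ideas. Regarding the censoring times as fixed and conditioning interval by interval goes back to \citet{KM} and \citet{Meier}. The description of the weights is the redistribution to the right of \citet{Efron}. The isometry (\ref{iso}) is a form of the identities of \citet{RW} and \citet{EJ}, and (\ref{decomp}) is a finite sum version of the decomposition behind \citet{Gill} and \citet{Akritas}. The bound $E\KM|f|\le P|f|$ is due to \citet{Mauro} for continuous distributions. Almost sure convergence is obtained from the reverse supermartingale of \citet{SW93}, through a leave-one-out inequality related to the jackknife formula of \citet{SW94}. We prove all of these facts in the form needed. What we add is inequality (\ref{key}) and the direct evaluation of the remainder that it permits.

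\section{Asymptotic properties}\label{S3}

Write
\[
\overline P(t)=\Pr(X>t),\qquad K(t)=\Pr(Y\ge t),\qquad H(t)=\Pr(Z\ge t).
\]
For a $P$-integrable $f$, let $q(t)=E[f(X)\mid X>t]$, with $q(t)=0$ if $\overline P(t)=0$, and define
\begin{equation}\label{U}
U(f)=\frac{\delta f(Z)+(1-\delta)q(Z)}{K(Z)}-\int_{t<Z}q(t)\dd\Big(\frac1{1-G(t)}\Big)-Pf .
\end{equation}
Let $U_i(f)$ be the same function of $(Z_i,\delta_i)$. Vector functions are treated by coordinates. Set
\[
\psi=\frac{\partial}{\partial\alpha}h(\theta,\theta_0),\qquad
\dot\psi=\frac{\partial^2}{\partial\alpha\,\partial\alpha^\top}h(\theta,\theta_0),\qquad
S=-P\dot\psi,\qquad V=E\big[U(\psi)U(\psi)^\top\big].
\]
We use the following conditions, numbered as in \citet{Cherfi}.
\begin{enumerate}
\item[(R.0)] $K>0$ holds $P$-almost everywhere.
\item[(R.1)] On a neighborhood of $\theta_0$, the third order derivatives of $h(\theta,\alpha,x)$ in $\alpha$ are dominated by a $P$-integrable function. The matrix $S$ exists and is nonsingular.
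\item[(R.3)] $P(\|\psi\|^2/K)<\infty$.
\end{enumerate}
Condition (R.0) restates the original condition on the right endpoints of $P$ and $G$, and (R.1) is a part of the original (R.1). The original conditions (R.2), on bounded variation, and (R.4), a further integrability condition, will not be needed.

\begin{remark}\label{R1}
In \citet{Cherfi}, $V$ is the second moment of $\delta\psi(Z)\xi_0(Z)+(1-\delta)\xi_1(Z)-\xi_2(Z)$, and (R.3) asks that the first term be square integrable. On $\{H>0\}$ these functions are
\begin{gather*}
\xi_0(x)=\exp\int_{t<x}\frac{\mathrm{d}G(t)}{1-G(t)},\qquad
\xi_1(x)=\frac{1}{\Pr(Z>x)}\int_{(x,\infty)}\psi\,\xi_0K\dd P,\\
\xi_2(x)=\int_{t<x}\frac{\xi_1(t)\dd G(t)}{1-G(t)},
\end{gather*}
the last by Fubini's theorem. One always has $\xi_0\ge1/K$, because $e^a\ge1+a$ at each jump of $G$. So the original (R.3) implies ours. If $G$ is continuous, then $\xi_0=1/K$, $\xi_1=q/K$, and $\xi_2(Z)$ is the integral in (\ref{U}), with $f=\psi$. Since $P\psi=0$ (see Section \ref{A2}), the two definitions of $V$ agree.

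When $G$ has atoms, these expressions have to be replaced by (\ref{U}). For instance, let $P$ be carried by $(0,1)$ and let $G$ have mass $1/2$ at $0$ and at $1$. Then $\KM$ is the empirical measure of a random half of the sample. Formula (\ref{U}) gives the correct value $V=2P\psi\psi^\top$, while the exponential formula gives $(e^2/2)P\psi\psi^\top$.
\end{remark}

Everything we need about censoring is in the next statement, which is proved from first principles in Section \ref{A1}.

\begin{proposition}\label{P1}
Let $P$ and $G$ be any distributions satisfying {\rm(R.0)}.
\begin{enumerate}
\item[(a)] If $P(f^2/K)<\infty$, then $U(f)$ is centered and square integrable, and
\[
\sqrt n\;E\Big|\KM f-Pf-\frac1n\sum_{i=1}^nU_i(f)\Big|\longrightarrow0 .
\]
\item[(b)] If $P|f|<\infty$, then $E\KM|f|\le P|f|$ and $E|\KM f-Pf|\to0$.
\end{enumerate}
\end{proposition}

\subsection{Consistency}

Let $B(\theta_0,\rho)$ be the closed ball with center $\theta_0$ and radius $\rho$.

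\begin{theorem}\label{T1}
Assume {\rm(R.0)}, {\rm(R.1)} and {\rm(R.3)}. For a sufficiently small fixed $\rho>0$, let $\est$ maximize $\KM h(\theta,\cdot)$ over $B(\theta_0,\rho)$.
\begin{enumerate}
\item[(i)] With probability tending to one, $\est$ is interior to this ball and is the only solution of {\rm(\ref{ee})} in it. Moreover $\est-\theta_0=O_P(n^{-1/2})$.
\item[(ii)] Almost surely, the first assertion of {\rm(i)} holds for all large $n$, and $\est-\theta_0=o(n^{-a})$ for every $a<1/2$.
\end{enumerate}
\end{theorem}

By (ii), $\est$ is eventually interior to $B(\theta_0,n^{-1/3})$, so it is the estimator considered in \citet{Cherfi}. Only part (i) is used to obtain the limit law.

\begin{remark}
Theorem 1 of \citet{Cherfi} states the radius $n^{-1/3}$ without (R.3), but some such condition is needed. Take the exponential model with rate $\theta_0=1$, exponential censoring with rate $3$, $\theta=4$ and $\phi(x)=x\log x-x+1$. Then $\psi=g-3/4$, where $g(x)=4(1-x)e^{-3x}$, and the original (R.0--2) hold. Proposition \ref{P1} applies to $g$, so $\KM\psi=\frac34\ell_n+O_P(n^{-1/2})$, where $\ell_n=1-\KM1$. The variable $\ell_n$ has the law of $\prod_{r\le n}(1-\eta_r/r)$, with $\eta_r$ i.i.d.\ Bernoulli$(1/4)$. Since $\sum(\eta_r-1/4)/r$ converges almost surely, $n^{1/4}\ell_n$ has a limit in law which is positive with probability $3/4$. But the second derivative of $h$ in $\alpha$ is bounded near $\theta_0$, so a root of (\ref{ee}) in $B(\theta_0,n^{-1/3})$ would force $\KM\psi=O(n^{-1/3})$.
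\end{remark}

\subsection{Asymptotic normality}

In view of Remark \ref{R1}, the following result contains Theorem 2 of \citet{Cherfi}.

\begin{theorem}\label{T2}
Under {\rm(R.0)}, {\rm(R.1)} and {\rm(R.3)},
\[
\sqrt n\big(\est-\theta_0\big)=\frac1{\sqrt n}\sum_{i=1}^nS^{-1}U_i(\psi)+o_P(1)
\overset{d}{\longrightarrow}\mathcal N\big(0,S^{-1}VS^{-1}\big).
\]
The same holds for every consistent sequence of solutions of {\rm(\ref{ee})}.
\end{theorem}

One could also dispense with (R.2) and (R.4) by appealing to \citet{Akritas}. The contribution here is the proof.

\section{Adaptive choice of the escort parameter}\label{S4}

In Theorem 3 of \citet{Cherfi}, $\theta$ is replaced by a $\sqrt n$-consistent estimate, and the proof expands the estimating equation in $\theta$. As a complement, we record a variant in which the original (R.5) is replaced by a condition that justifies this expansion.
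\begin{enumerate}
\item[(R.5$'$)] Near $(\theta_0,\theta_0)$, the map $(\theta,\alpha)\mapsto\frac{\partial}{\partial\alpha}h(\theta,\alpha,x)$ has continuous first derivatives dominated by a $P$-integrable function, and $P\frac{\partial}{\partial\alpha}h(\theta,\theta_0)=0$.
\end{enumerate}

\begin{theorem}\label{T3}
Assume {\rm(R.0)} and {\rm(R.5$'$)}, and assume {\rm(R.1)} and {\rm(R.3)} for $\theta=\theta_0$. Let $\widehat\theta_n-\theta_0=O_P(n^{-1/2})$, and let $\widehat\alpha_n$ be a consistent solution of {\rm(\ref{ee})} with $\theta=\widehat\theta_n$. Then the conclusion of Theorem \ref{T2} holds for $\widehat\alpha_n$, with $\psi$, $S$ and $V$ computed at $\theta=\theta_0$.
\end{theorem}

\section{Concluding remarks}\label{S5}

The limit law of dual divergences estimators under censoring has been reduced to the central limit theorem for i.i.d.\ vectors. The form of $h$ enters only through (\ref{dual}), so the proof applies to any smooth $M$-estimator built on the Kaplan-Meier measure. It also shows that the remainder in the i.i.d.\ representation of $\KM f$ is negligible in mean, so that the bias of $\KM f$ is $o(n^{-1/2})$ whenever $P(f^2/K)<\infty$.

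\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{P1}}\label{A1}

Assume first that $P(f^2/K)<\infty$. By (R.0), $H>0$ holds $P$-almost everywhere.

\medskip
\noindent\emph{Step 1: one observation.}
Put
\[
f_t(x)=f(x)\one_{\{x\le t\}}+q(t)\one_{\{x>t\}},\qquad f_{-\infty}=Pf,\quad f_\infty=f .
\]
Then $f_t(X)$ is the conditional expectation of $f(X)$ given the history of $X$ up to time $t$, that is, given the events $\{X\le s\}$, $s\le t$. Its increments are thus centered and orthogonal, and there is a finite measure $\nu$ with
\[
\nu((a,b])=E\big(f_b(X)-f_a(X)\big)^2,\qquad
\nu((a,\infty))=\int_{(a,\infty)}f^2\dd P-\overline P(a)q(a)^2 .
\]
So $\nu(A)\le\int_Af^2\dd P$ for $A=(a,\infty)$, and in the limit for $A=[a,\infty)$ and $A=\mathbb R$. Applying this to the upper level sets of $1/K$ and to $\{H=0\}$, we get
\begin{equation}\label{nu}
\int\frac{\mathrm d\nu}{K}\le P(f^2/K)<\infty,\qquad \nu\{H=0\}=0 .
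\end{equation}

Almost surely the path $t\mapsto f_t(X)$ is right continuous and of bounded variation, since $\overline P$ is bounded away from zero on $(-\infty,X)$. It is constant for $t\ge X$. Let $K(b)>0$ and $u=c+c'/K$, with constants $c,c'$. The ordinary Stieltjes integral $J=\int_{(a,b]}u(t)\dd f_t(X)$ vanishes on $\{X\le a\}$ and satisfies
\begin{equation}\label{iso}
EJ=0,\qquad EJ^2=\int_{(a,b]}u^2\dd\nu .
\end{equation}
Indeed, for left continuous step functions this is the orthogonality of increments. Our $u$ is a uniform limit of such functions on $(a,b]$, and their integrals converge both pathwise and in $L^2$.

Integration by parts turns (\ref{U}) into
\begin{equation}\label{U2}
U(f)=\int_{t\le Z}\frac{\mathrm df_t(X)}{K(t)}=\int_{t\le Y}\frac{\mathrm df_t(X)}{K(t)} .
\end{equation}
Since $K(Y)>0$ almost surely, we may apply (\ref{iso}) given $Y$. This yields $EU(f)^2=\int\mathrm d\nu/K<\infty$ and $EU(f)=0$.

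\medskip
\noindent\emph{Step 2: a telescoping sum.}
Condition on $Y_1,\dots,Y_n$, and write $E_Y$ for the conditional expectation. Relabel the individuals so that their censoring times are $y_1\le\dots\le y_n$. The $X_j$ remain i.i.d.\ with law $P$. Set $y_0=-\infty$, $y_{n+1}=\infty$ and, for $1\le k\le n+1$,
\begin{gather*}
I_k=(y_{k-1},y_k],\qquad \sigma_k=\overline P(y_{k-1}),\qquad m_k=n-k+1,\\
A_k=\{j\ge k:X_j>y_{k-1}\},\qquad r_k=\#A_k,\qquad b_k=\#\{j\ge k:X_j>y_k\}.
\end{gather*}
Thus $r_k$ individuals enter $I_k$ under observation, and $b_k$ of them survive it.

Let $s_k$ be the Kaplan-Meier mass not yet allotted on entering $I_k$. By (\ref{weights}), each death receives the remaining mass divided by the number of remaining individuals, and a death does not alter this ratio. So all deaths observed in $I_k$ receive the same mass $w_k$, where
\[
s_1=1,\qquad w_k=s_k/r_k,\qquad s_{k+1}=w_kb_k .
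\]
We put $w_k=0$ when $r_k=0$. Let $\kappa\le n+1$ be the first $k$ with $r_k=0$. For $k<\kappa$,
\[
w_k\sum_{j\in A_k}\big(f_{y_k}(X_j)-f_{y_{k-1}}(X_j)\big)
=\int_{I_k}f\dd\KM+s_{k+1}q(y_k)-s_kq(y_{k-1}).
\]
Sum over $k<\kappa$, and subtract the average of (\ref{U2}), split along the same intervals. This gives the exact identity
\begin{equation}\label{decomp}
\KM f-Pf-\frac1n\sum_{i=1}^nU_i(f)=\sum_{k=1}^nD_k-R,
\end{equation}
where
\[
D_k=\sum_{j\in A_k}\int_{I_k}\Big(w_k-\frac1{nK(t)}\Big)\dd f_t(X_j),\qquad R=s_\kappa\,q(y_{\kappa-1}).
\]
The history of all lifetimes up to $y_{k-1}$ determines $A_k$, $w_k$ and $D_1,\dots,D_{k-1}$. Given this history, the $X_j$, $j\in A_k$, are i.i.d.\ with law $P(\,\cdot\mid X>y_{k-1})$. By (\ref{iso}), the $D_k$ are therefore centered and orthogonal under $E_Y$, and
\begin{equation}\label{Dk}
E_YD_k^2=\int_{I_k}E_Y\Big[\frac{r_k}{\sigma_k}\Big(w_k-\frac1{nK(t)}\Big)^2\Big]\dd\nu(t).
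\end{equation}
If $\sigma_k=0$, then $r_k=s_k=0$ almost surely, and here and below we read $0/0$ as $0$.

\medskip
\noindent\emph{Step 3: the moment inequality.}
Define
\[
x_k=\frac{s_k}{\sigma_k},\qquad e_k=\frac{(m_k+1)\,s_k^2}{(r_k+1)\,\sigma_k},
\]
so that $x_1=e_1=1$. We claim that, for $k\le n+1$,
\begin{equation}\label{key}
E_Y\,e_{k\wedge\kappa}\le1,\qquad\text{and}\qquad E_Y\,x_{k\wedge\kappa}=1\ \text{ if }\sigma_k>0 .
\end{equation}
Let $k\le n$. Since $s_{k+1}=0$ on $\{k\ge\kappa\}$, it is enough to show, when $\sigma_{k+1}>0$, that
\[
E_Ye_{k+1}\le E_Y[e_k;k<\kappa],\qquad E_Yx_{k+1}=E_Y[x_k;k<\kappa].
\]
Given the history up to $y_{k-1}$, $b_k$ is binomial with mean $r_k\sigma_{k+1}/\sigma_k$. This proves the equality. Since $b_k^2/(b_k+1)\le b_kr_k/(r_k+1)$, it also gives
\begin{equation}\label{death}
E_Y\frac{s_{k+1}^2}{b_k+1}\le\frac{\sigma_{k+1}}{\sigma_k}\,E_Y\Big[\frac{s_k^2}{r_k+1};k<\kappa\Big].
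\end{equation}
Next, $r_{k+1}=b_k-\one_{\{X_k>y_k\}}$. The pair $(s_{k+1},b_k)$ is a symmetric function of the $m_k$ variables $X_k,\dots,X_n$. Given this pair, the event $X_k>y_k$ thus has probability $b_k/m_k$. For $b_k\ge1$, the conditional mean of $1/(r_{k+1}+1)$ is then
\[
\frac{b_k}{m_k}\cdot\frac1{b_k}+\Big(1-\frac{b_k}{m_k}\Big)\frac1{b_k+1}=\frac{m_k+1}{m_k}\cdot\frac1{b_k+1},
\]
while $s_{k+1}=0$ for $b_k=0$. As $m_{k+1}+1=m_k$, this and (\ref{death}) prove the inequality, and (\ref{key}) follows.

\medskip
\noindent\emph{Step 4: the orthogonal terms.}
Fix $t$ with $H=H(t)>0$, write $K=K(t)$, and let $k=k(t)$ be the index with $t\in I_k$. This index depends only on the censoring times, and $\sigma_k\ge H$. The variable $m_k=\#\{i:Y_i\ge t\}$ is binomial $(n,K)$, and $r_k$ is at least the binomial $(n,H)$ variable $\#\{i:Z_i\ge t\}$. Hence
\begin{equation}\label{binom}
E\frac{n}{m_k+1}\le\frac1K,\qquad \pi_n(t):=\Pr(r_k\le nH/2)\le e^{-nH^2/2},
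\end{equation}
by the formula $E(m_k+1)^{-1}=(1-(1-K)^{n+1})/((n+1)K)$ and by Hoeffding's inequality.

Expand the square in (\ref{Dk}) and use $E[r_k/\sigma_k]=Em_k=nK$. We obtain $nE(\sum_jD_j)^2=\int\varepsilon_n\dd\nu$, where
\[
0\le\varepsilon_n(t)=nE\Big[\frac{s_k^2}{\sigma_kr_k};k<\kappa\Big]-\frac2K\,E[x_k;k<\kappa]+\frac1K .
\]
With $r_k+1$ in place of $r_k$, the first term would be at most $1/K$, by (\ref{key}) and (\ref{binom}). Returning to $r_k$ at most doubles it, so $\varepsilon_n\le3/K$. Since $s_k\le1$, the increase is also at most
\[
\frac nH\,E\big[r_k^{-2};r_k>0\big]\le\frac4{nH^3}+\frac{n\pi_n(t)}H\longrightarrow0 .
\]
For the second term, $x_\kappa\le1/\sigma_k\le1/H$ on $\{\kappa\le k\}=\{r_k=0\}$, so (\ref{key}) gives
\[
E[x_k;k<\kappa]=1-E[x_\kappa;\kappa\le k]\ge1-\pi_n(t)/H\longrightarrow1 .
\]
Thus $\limsup\varepsilon_n(t)\le1/K-2/K+1/K=0$. By (\ref{nu}) and dominated convergence, $nE(\sum_jD_j)^2\to0$.

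\medskip
\noindent\emph{Step 5: the boundary term.}
For $t>y_{\kappa-1}$ we have $r_{k(t)}=0$ and $m_{k(t)}\le m_\kappa$. By Jensen's inequality,
\[
R^2\le\frac{s_\kappa^2}{\sigma_\kappa}\int_{t>y_{\kappa-1}}f^2\dd P
\le e_\kappa\int\frac{\one_{\{r_{k(t)}=0\}}}{m_{k(t)}+1}\,f(t)^2\dd P(t).
\]
Now $Ee_\kappa\le1$, by (\ref{key}) with $k=n+1$. The Cauchy-Schwarz inequality, (\ref{binom}) and dominated convergence give
\[
n(E|R|)^2\le\int\min\big(1/K,\,n\pi_n\big)f^2\dd P\longrightarrow0 .
\]
Together with (\ref{decomp}) and Step 4, this proves (a).

\medskip
For (b), we may assume $f\ge0$. Part (a) applies to $f^{(c)}=f\one_{\{f\le c,\,K\ge1/c\}}$, which increases to $f$ $P$-almost everywhere as $c\to\infty$. For this function $R\ge0$, so taking expectations in (\ref{decomp}) gives $E\KM f^{(c)}\le Pf^{(c)}$. Monotone convergence yields $E\KM f\le Pf$. Applying this bound to $f-f^{(c)}$, we get
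\[
E|\KM f-Pf|\le E|\KM f^{(c)}-Pf^{(c)}|+2P(f-f^{(c)}).
\]
Let $n\to\infty$ and then $c\to\infty$. \qed

\subsection{Proof of Theorem \ref{T1}}\label{A2}

(i) This is the classical argument of Cram\'er. By (R.1), the Hessian of $h(\theta,\cdot,x)$ is Lipschitz near $\theta_0$, with a constant $L(x)$ such that $PL<\infty$. By (\ref{dual}) and Taylor's formula,
\[
0\ge Ph(\theta,\theta_0+u)-Ph(\theta,\theta_0)=u^\top P\psi-\tfrac12u^\top Su+O(\|u\|^3).
\]
So $P\psi=0$, and the nonsingular matrix $S$ is positive definite. Let $3c$ be its least eigenvalue. Take $\rho$ so small that the Lipschitz bound holds on $B(\theta_0,\rho)$ and $\rho(PL+1)\le c$. By Proposition \ref{P1}(b), with probability tending to one,
\begin{equation}\label{good}
\|\KM\dot\psi+S\|\le c,\qquad \KM L\le PL+1,\qquad \|\KM\psi\|<c\rho/2 .
\end{equation}
On this event the Hessian of $\KM h(\theta,\cdot)$ is at most $-cI$ throughout the ball. This function is thus strictly concave there, and
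\[
0\le\KM h(\theta,\est)-\KM h(\theta,\theta_0)\le\|\KM\psi\|\,\|\est-\theta_0\|-\tfrac c2\|\est-\theta_0\|^2 .
\]
Hence
\begin{equation}\label{rate}
\|\est-\theta_0\|\le2\|\KM\psi\|/c<\rho ,
\end{equation}
so $\est$ is interior and is the only stationary point in the ball. Finally $\KM\psi=O_P(n^{-1/2})$ by Proposition \ref{P1}(a).

\medskip
(ii) Let $\KM^{\,-i}$ be the Kaplan-Meier measure computed without $Z_{(i)}$, that of an empty sample being zero. We claim that $\sum_i\KM^{\,-i}\le n\KM$. This is clear for $n=1$. For $n\ge2$, let $Q=\KM^{\,-1}$, let $\epsilon$ be the unit mass at $Z_{(1)}$, and write $\delta=\delta_{(1)}$. Formula (\ref{weights}) says that $n\KM=\delta\epsilon+(n-\delta)Q$. Applying the same formula to each subsample containing $Z_{(1)}$, and the induction hypothesis to $Q$, we find
\[
\sum_i\KM^{\,-i}\le Q+\delta\epsilon+(n-1-\delta)Q=n\KM .
\]

Let $f\ge0$ be integrable, and let $\mathcal S_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. The claim gives $E[\widehat P_{n-1}f\mid\mathcal S_n]\le\KM f$, so $\KM f$ is a supermartingale in reversed time. By Doob's maximal inequality,
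\[
\Pr\Big(\sup_{n\ge N}|\KM f-Pf|>\eta\Big)\le\frac3\eta\,\sup_{n\ge N}E|\KM f-Pf| .
\]
Proposition \ref{P1}(b) now gives $\KM f\to Pf$ almost surely. If $P(f^2/K)<\infty$, the right side is $O(N^{-1/2}/\eta)$ by part (a). Taking $N=2^j$ and $\eta=N^{-a'}$ with $a<a'<1/2$, the Borel-Cantelli lemma gives $\KM f-Pf=o(n^{-a})$ almost surely. Both conclusions extend to signed $f$ through positive and negative parts. So (\ref{good}) holds for all large $n$ almost surely, and (\ref{rate}) gives the rate. \qed

\subsection{Proof of Theorem \ref{T2}}

Put $u_n=\est-\theta_0$. By Theorem \ref{T1}(i) and Taylor's formula applied to (\ref{ee}), with probability tending to one,
\[
\|\KM\psi-Su_n\|\le\big(\|\KM\dot\psi+S\|+\|u_n\|\,\KM L\big)\|u_n\| .
\]
The right side is $o_P(n^{-1/2})$, by Proposition \ref{P1}(b) and $u_n=O_P(n^{-1/2})$. Since $P\psi=0$, Proposition \ref{P1}(a) gives
\[
\sqrt n\,u_n=\frac1{\sqrt n}\sum_{i=1}^nS^{-1}U_i(\psi)+o_P(1).
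\]
The $U_i(\psi)$ are i.i.d.\ and centered with covariance $V$, so the classical central limit theorem applies. Any consistent sequence of solutions of (\ref{ee}) equals $\est$ with probability tending to one, by the uniqueness in Theorem \ref{T1}(i). \qed

\subsection{Proof of Theorem \ref{T3}}

Let $\Gamma(\theta,\alpha,x)$ be the Jacobian of $\frac{\partial}{\partial\alpha}h$ with respect to $(\theta,\alpha)$. Differentiating the identity in (R.5$'$) gives $P\Gamma(\theta_0,\theta_0)=(0,-S)$. Let $\omega_\eta(x)$ be the oscillation of $\Gamma(\cdot,\cdot,x)$ on the ball of radius $\eta$ about $(\theta_0,\theta_0)$. By Proposition \ref{P1}(b), $\KM\Gamma(\theta_0,\theta_0)\to(0,-S)$ in probability, and $\sup_nE\KM\omega_\eta\le P\omega_\eta\to0$ as $\eta\to0$. Integrating $\KM\Gamma$ along the segment from $(\theta_0,\theta_0)$ to $(\widehat\theta_n,\widehat\alpha_n)$ therefore gives
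\[
0=\KM\psi+o_P(1)(\widehat\theta_n-\theta_0)-\big(S+o_P(1)\big)(\widehat\alpha_n-\theta_0).
\]
The middle term is $o_P(n^{-1/2})$, and Proposition \ref{P1}(a) completes the proof. \qed

\end{document}
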